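# Conditioning and bounding evidence: Fagin–Halpern masses to within the exponent 1 + ln k

Claude

*Autonomous unpublished manuscript*

## Abstract

New lower and upper bounds are derived for the mass that Fagin–Halpern conditioning assigns to a proposition of a finite frame. Each is strictly better than the corresponding bound of Kulasekere et al., unless that bound is already exact. Suppose that every focal element not contained in the conditioning proposition shares at most $k\ge1$ singletons with it. Then the new lower bound is at least the new upper bound raised to the power $1+\ln k$, whatever the size of the frame and the values of the masses. From a list of focal elements with rational masses, both bounds can be evaluated to a prescribed relative error in deterministic polynomial time. Unless P = NP, no polynomial-time bounds can lower the exponent by more than $O(\ln\ln k)$ for large $k$. The bounds are exact for $k=1$. For $k=2$, the conditional mass has a fully polynomial randomized approximation scheme if and only if the number of perfect matchings of a graph does. For $k\ge3$ it has none unless NP ⊆ BPP. The bounds carry over to linear evidence updating.

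*Keywords:* Dempster–Shafer theory; Fagin–Halpern conditional; Conditional mass; Updating evidence; Approximate counting

## 1. Introduction

Dempster–Shafer (DS) theory [1,2] describes partial knowledge by placing masses on sets of possibilities. When a belief function is read as the lower envelope of a family of probabilities, it is natural to condition every member of the family and take the envelope again. This gives the Fagin–Halpern (FH) conditional, which is again a belief function [3–5]. Its masses show how the support is allocated after conditioning, and they are the input to mass-based updating strategies [6].

These masses can be hard to obtain. Consider a surveillance node whose sensors each report that a target is in one of a few sectors or has left the area. The node then learns that the target has not left. FH conditioning may spread the support over exponentially many unions of the reported sets of sectors. The node cannot list them all, and most of their masses are too small to be estimated by simulation. To assess a given proposition, it needs bounds that can be computed from the original evidence and whose accuracy is known.

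Kulasekere et al. [6] gave a recursion for the conditional masses and deduced a lower and an upper bound. Wickramarathne et al. [7] later determined exactly which conditional masses are positive, and Polpitiya et al. [8] accelerated the exact computation of conditionals. However, the bounds of [6] can be as far apart as 0 and 1, the criterion of [7] does not measure the size of a mass, and the exact methods take exponential time in the worst case.

In this paper, we sharpen both bounds of [6] and prove that the logarithms of the new bounds differ by a factor of at most $1+\ln k$. Here $k$ bounds the overlap between the conditioning proposition and the focal elements not contained in it. We show that the bounds can be approximated in polynomial time from a list of focal elements and that, unless P = NP, the factor is asymptotically the best possible as $k$ grows. We then ask when the mass itself can be approximated to any relative error. This is possible for $k=1$, equivalent to approximately counting perfect matchings for $k=2$, and NP-hard for $k\ge3$. By the algorithm for perfect matchings in the recent preprints [9,10], the case $k=2$ is therefore tractable with randomization.

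## 2. Preliminaries

All frames are finite. Set difference is written $X-Y$. Empty products equal 1, and $0^0=1$.

### 2.1. Basic notions of DS theory

**Definition 1** (*Body of evidence*). A *basic belief assignment* (BBA) on a frame $\Theta$ is a map $m:2^\Theta\to[0,1]$ with $m(\emptyset)=0$ and $\sum_X m(X)=1$. Its *focal elements* form the family $\mathscr F=\{X:m(X)>0\}$, and $\{\Theta,\mathscr F,m\}$ is a *body of evidence* (BoE). Belief and plausibility are
$$\mathrm{Bel}(B)=\sum_{X\subseteq B}m(X),\qquad \mathrm{Pl}(B)=\sum_{X\cap B\ne\emptyset}m(X).$$

In computational statements, a BoE is given by listing $\Theta$ and the focal elements, with rational masses written in binary. An *FPTAS* is a deterministic algorithm that computes a quantity to relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. An *FPRAS* is a randomized algorithm that does so with probability at least $3/4$.

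### 2.2. Results from probability and optimization

**Theorem 2** [11,12]. *Let $E_1,\dots,E_n$ be events determined by finitely many independent binary variables.*

(i) (*Harris*) *If all the events are increasing, then $P(\bigcap_iE_i)\ge\prod_iP(E_i)$.*

(ii) (*Finner*) *If at most $k$ of the events depend on any one variable, then $P(\bigcap_iE_i)\le\prod_iP(E_i)^{1/k}$.*

For a family of sets with union $V$, let $\kappa$ be the least number of members that cover $V$.

**Theorem 3** [13–15]. *It is NP-hard to approximate $\kappa$ within the following factors:*

(i) *some constant greater than 1, when the sets have at most three elements (vertex cover in cubic graphs)* [13];

(ii) *$\ln k-K_0\ln\ln k$, when the sets have at most $k$ elements, for an absolute constant $K_0$ and every sufficiently large fixed $k$* [14];

(iii) *$(1-\varepsilon)\ln|V|$, for every fixed $\varepsilon\in(0,1)$* [15].

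We also use the ellipsoid method [16] in the following form. Suppose a concave function on a rational box has absolute value at most $R\ge2$ and can be evaluated to $b$ bits in time polynomial in $b$ and the input length. Then its maximum can be found to additive error $\eta$ in time polynomial in the input length, $\ln R$ and $\ln(1/\eta)$.

## 3. Conditioning evidence

The FH conditional goes back to Dempster [1]. That it is a belief function was shown in [3–5].

**Theorem 4** [3]. *Given a BoE and $A\subseteq\Theta$ with $\mathrm{Bel}(A)>0$, the function*
$$\mathrm{Bel}(B|A)=\frac{\mathrm{Bel}(A\cap B)}{\mathrm{Bel}(A\cap B)+\mathrm{Pl}(A-B)}$$
*is the belief function of a BBA $m(\cdot|A)$.*

For $B\subseteq A$, we follow [6] in writing
$$\mathscr S(B)=\{X\in\mathscr F: X\not\subseteq A,\ \emptyset\ne X\cap A\subseteq B\},\qquad \Xi(B)=\sum_{X\in\mathscr S(B)}m(X).$$
A focal element that meets $A$ does exactly one of the following: it lies in $B$, it meets $A-B$, or it belongs to $\mathscr S(B)$. Hence
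$$\mathrm{Bel}(B|A)=\frac{\mathrm{Bel}(B)}{\mathrm{Pl}(A)-\Xi(B)}.\tag{1}$$
The result to be improved is the following.

**Lemma 5** [6, Lemmas 8 and 10]. *If $B\not\subseteq A$, then $m(B|A)=0$. If $B\subseteq A$, then*
$$\frac{m(B)}{\mathrm{Pl}(A)-\Xi(B)}\le m(B|A)\le\frac{\mathrm{Bel}(B)}{\mathrm{Pl}(A)-\Xi(B)}.\tag{2}$$

The Conditional Core Theorem [7] adds that $m(B|A)>0$ exactly when $B$ is the union of one focal element contained in $A$ and zero or more sets $X\cap A$ with $X\in\mathscr S(A)$. Exact formulas and recursions for $m(B|A)$ are available in [3–6], but they have exponentially many terms in general. We know of no earlier polynomial-time bounds with a guarantee of the kind proved below.

### 3.1. Bounds on the conditional BBA

Fix $A$ with $\mathrm{Bel}(A)>0$ and a nonempty $B\subseteq A$. Enumerate $\mathscr S(B)$ as $X_1,\dots,X_M$, and put
$$T_j=X_j\cap A,\qquad w_j=m(X_j),\qquad d_\theta=\sum_{j:\theta\in T_j}w_j,\qquad c=\mathrm{Pl}(A)-\Xi(B).$$
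Note that $0<\mathrm{Bel}(A)\le c\le1$.

**Definition 6** (*Width*). The *width* of the pair $(A,B)$ is $k=\max\{1,|T_1|,\dots,|T_M|\}$.

The width places no restriction on the focal elements contained in $A$, or on the parts of focal elements outside $A$.

We first express the conditional mass through a covering experiment. Let $N_1,\dots,N_M$ be independent Poisson processes with rates $w_1,\dots,w_M$. Let $\sigma$ be an independent exponential time with rate $c$. For $U\subseteq B$, define
$$Z_t=\bigcup_{j:N_j(t)\ge1}T_j,\qquad F_U(t)=P(U\subseteq Z_t),$$
$$h(U)=P(U\subseteq Z_\sigma)=\int_0^\infty ce^{-ct}F_U(t)\,dt.\tag{3}$$
The next lemma is a probabilistic restatement of the decomposition in the appendix of [3]; see also [4,5].

**Lemma 7.** *The conditional mass is*
$$m(B|A)=\frac1c\sum_{C\subseteq B}m(C)\,h(B-C).\tag{4}$$

**Proof.** For $E\subseteq B$,
$$P(Z_\sigma\subseteq E)=\frac{c}{c+\sum_{j:T_j\not\subseteq E}w_j}=\frac{c}{\mathrm{Pl}(A)-\Xi(E)}.$$
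By (1), $\mathrm{Bel}(E|A)=c^{-1}\sum_{C\subseteq B}m(C)P(C\cup Z_\sigma\subseteq E)$. Möbius inversion over the subsets of $B$ gives
$$m(E|A)=\frac1c\sum_{C\subseteq B}m(C)P(C\cup Z_\sigma=E).$$
Take $E=B$ and use $Z_\sigma\subseteq B$. □

The bounds (2) amount to $0\le h(U)\le1$ together with $h(\emptyset)=1$. We replace these estimates by two others. For $y\in[0,\infty)^U$, write
$$y(T)=\sum_{\theta\in T\cap U}y_\theta,\qquad f(y)=\sum_jw_j\left(e^{y(T_j)}-1\right).$$
Also put $H_U(t)=\prod_{\theta\in U}(1-e^{-td_\theta})$.

**Definition 8** (*Covering estimates*). For $U\subseteq B$,
$$\Gamma(U)=\inf\{e^{-y(U)}:y\in[0,\infty)^U,\ f(y)\le c\},$$
$$\Phi(U)=\int_0^\infty ce^{-ct}H_U(t)^{1/k}\,dt.$$

Thus $\Gamma$ is given by a convex program and $\Phi$ by a one-dimensional integral. If $U=\emptyset$, then $h(U)=\Gamma(U)=\Phi(U)=1$. If $d_\theta=0$ for some $\theta\in U$, all three vanish. We call $U$ *regular* in the remaining case. For regular $U$ the set $\{y\ge0:f(y)\le c\}$ is compact, and $\Gamma(U)$ and $\Phi(U)$ are positive.

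The event $\{\theta\in Z_t\}$ has probability $1-e^{-td_\theta}$ and is increasing in the independent indicators of $N_j(t)\ge1$. Each indicator affects at most $k$ of these events. Theorem 2 therefore gives
$$H_U(t)\le F_U(t)\le H_U(t)^{1/k}.\tag{5}$$

**Lemma 9.** *For every $U\subseteq B$, $h(U)\le\min\{\Gamma(U),\Phi(U)\}$.*

**Proof.** The bound by $\Phi(U)$ follows from (3) and (5).

Fix $y\ge0$ with $f(y)\le c$. We prove $h(D)\le e^{-y(D)}$ for all $D\subseteq U$ by induction on $|D|$. The case $D=\emptyset$ is clear. Otherwise let $J=\{j:T_j\cap D\ne\emptyset\}$. Condition on which comes first among $\sigma$ and the arrivals of the processes $N_j$, $j\in J$. By memorylessness and the induction hypothesis,
$$\begin{aligned}\Big(c+\sum_{j\in J}w_j\Big)h(D)&=\sum_{j\in J}w_jh(D-T_j)\\&\le e^{-y(D)}\sum_{j\in J}w_je^{y(T_j)}\le e^{-y(D)}\Big(f(y)+\sum_{j\in J}w_j\Big).\end{aligned}$$
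Since $f(y)\le c$, the induction is complete. Take $D=U$ and the infimum over $y$. □

The main step is to show that the two upper estimates together also give a lower estimate. We speed up the processes using the optimal $y$, until each singleton is uncovered with probability at most $1/k$. We then apply the left inequality in (5) to the singletons that remain. The probability $1/k$ reproduces the exponent in $\Phi$. The plan of rounding for a time $\ln k$ and repairing the remainder is borrowed from approximation algorithms for covering problems [17,18]; here it is applied to a probability, through a change of measure.

**Lemma 10.** *For every $U\subseteq B$, $h(U)\ge\Gamma(U)^{\ln k}\,\Phi(U)$.*

**Proof.** We may assume that $U$ is regular. Let $y$ maximize $y(U)$ subject to $y\ge0$ and $f(y)\le c$. Put
$$\Lambda=y(U)=-\ln\Gamma(U),\qquad r_j=w_je^{y(T_j)},$$
$$g_\theta=\frac{\partial f}{\partial y_\theta}(y)=\sum_{j:\theta\in T_j}r_j,\qquad g=\min_{\theta\in U}g_\theta>0.$$

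(i) *Optimality conditions.* Every maximizer satisfies $f=c$, since otherwise a coordinate could be increased. Moreover, $g_\theta=g$ whenever $y_\theta>0$. If not, moving a small amount from $y_\theta$ to a coordinate with partial derivative $g$ would give a maximizer with $f<c$. Consequently
$$\sum_j(r_j-w_j)=c,\qquad \sum_jr_j\,y(T_j)=\sum_{\theta\in U}y_\theta g_\theta=g\Lambda.\tag{6}$$

(ii) *Change of measure.* Let $s=(\ln k)/g$. Restricting to the event $\sigma>s$ and using memorylessness,
$$h(U)\ge e^{-cs}\,E_P\big[h(U-Z_s)\big].$$
Let $Q$ be the law under which the counts $N_j(s)$ are independent Poisson variables with means $sr_j$. By (6), the likelihood ratio of these counts is
$$\frac{dP}{dQ}=\prod_je^{s(r_j-w_j)}\Big(\frac{w_j}{r_j}\Big)^{N_j(s)}=e^{cs-Y},\qquad Y=\sum_jN_j(s)\,y(T_j).$$
Hence $h(U)\ge E_Q[e^{-Y}h(U-Z_s)]$, where $h$ is still the function (3) defined by the original rates. The left inequality in (5) now gives
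$$h(U)\ge\int_0^\infty ce^{-ct}\,E_Q\big[e^{-Y}H_{U-Z_s}(t)\big]\,dt.\tag{7}$$

(iii) *Averaging.* By (6), $E_Q[Y]=sg\Lambda=\Lambda\ln k$. Also $Q(\theta\notin Z_s)=e^{-sg_\theta}\le1/k$ for $\theta\in U$. Fix $t>0$. Each $\ln(1-e^{-td_\theta})$ is finite and negative, so Jensen's inequality yields
$$\begin{aligned}\ln E_Q\big[e^{-Y}H_{U-Z_s}(t)\big]&\ge-E_Q[Y]+\sum_{\theta\in U}Q(\theta\notin Z_s)\ln(1-e^{-td_\theta})\\&\ge-\Lambda\ln k+\frac1k\ln H_U(t).\end{aligned}$$
Substituting in (7) gives $h(U)\ge e^{-\Lambda\ln k}\Phi(U)$. □

We can now state the main result.

**Theorem 11.** *Given a BoE, $A$ with $\mathrm{Bel}(A)>0$ and a nonempty $B\subseteq A$, let $k$ be the width of $(A,B)$. Define*
$$\underline m(B|A)=\frac1c\sum_{C\subseteq B}m(C)\,\Gamma(B-C)^{\ln k}\,\Phi(B-C),$$
$$\overline m(B|A)=\frac1c\sum_{C\subseteq B}m(C)\min\{\Gamma(B-C),\Phi(B-C)\}.$$
*Then the following hold.*

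(i) *The new bounds lie within the bounds (2):*
$$\frac{m(B)}c\le\underline m(B|A)\le m(B|A)\le\overline m(B|A)\le\frac{\mathrm{Bel}(B)}c.\tag{8}$$

(ii) *The first inequality in (8) is strict unless $m(B|A)=m(B)/c$. The last is strict unless $m(B|A)=\mathrm{Bel}(B)/c$.*

(iii) *The bounds satisfy $\overline m(B|A)^{1+\ln k}\le\mathrm{Bel}(B|A)^{\ln k}\,\underline m(B|A)$. In particular,*
$$\overline m(B|A)^{1+\ln k}\le\underline m(B|A)\le m(B|A)\le\overline m(B|A).\tag{9}$$

**Proof.** (i) The inner inequalities follow from Lemmas 7, 9 and 10. The first inequality retains only the term $C=B$. The last uses $\Phi\le1$.

(ii) If $m(B|A)>m(B)/c$, then (4) gives a focal element $C\subsetneq B$ with $h(B-C)>0$. The set $B-C$ is then regular, so $C$ contributes a positive term to $\underline m(B|A)$. If $m(B|A)<\mathrm{Bel}(B)/c$, then some focal element $C$ is a proper subset of $B$, and for it $\Phi(B-C)<1$.

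(iii) If $\mathrm{Bel}(B)=0$, both bounds vanish. Otherwise put $b=\mathrm{Bel}(B|A)=\mathrm{Bel}(B)/c$ and $u_C=\min\{\Gamma(B-C),\Phi(B-C)\}$. The numbers $m(C)/\mathrm{Bel}(B)$, $C\subseteq B$, sum to 1. By convexity of $x\mapsto x^{1+\ln k}$,
$$\frac{\underline m(B|A)}b\ge\sum_{C\subseteq B}\frac{m(C)}{\mathrm{Bel}(B)}\,u_C^{1+\ln k}\ge\left(\frac{\overline m(B|A)}b\right)^{1+\ln k}.$$
This is the first assertion, and (9) follows since $b\le1$. □

Several points are worth noting.

(1) By (9), $m(B|A)>0$ exactly when $\overline m(B|A)>0$. This happens exactly when $B-C\subseteq\bigcup_jT_j$ for some focal element $C\subseteq B$. Theorem 11 is thus a quantitative form of the Conditional Core Theorem.

(2) The estimate $\Gamma$ alone gives no exponent that depends only on $k$. Let the $T_j$ be the $n$ singletons of $U$, with $w_j=c=1/(n+1)$. Then $k=1$ and $h(U)=1/(n+1)$, but $\Gamma(U)=(1+1/n)^{-n}>1/e$.

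(3) The estimate $\Phi$ alone gives no exponent below $k$. Let $|U|=k\ge2$. Let the $T_j$ be the singletons of $U$, with mass $\delta$ each, and $U$ itself, with mass $\delta^k$, and let $c=1-k\delta-\delta^k$. As $\delta\to0$, $h(U)$ is of order $\delta^k$, while $\Phi(U)$ is of order $\delta$.

**Example 12.** Example 13 of [6], with its singletons renamed, has $\Theta=\{1,2,3,4\}$ and $A=\{1,2,3\}$. The sets $\{1\},\{2\},\{1,2\}$ have mass $0.2$, and $\{4\},\{1,4\},\{2,3\},\{3,4\}$ have mass $0.1$. For $B=A$, the bounds (2) are 0 and 1. The width is 1, so the new bounds coincide:
$$\underline m(A|A)=\overline m(A|A)=\frac1{0.7}\left(\frac{0.2}{36}+\frac{0.2}8+\frac{0.1}8\right)=\frac{31}{504}.$$
This is the exact value tabulated in [6].

### 3.2. Computation of the bounds

Let $n=|B|$ and let $w_0$ be the smallest mass of a focal element. The integrals are handled by the following lemma.

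**Lemma 13.** *Let $U$ be regular, let $G$ be $F_U$ or $H_U^{1/k}$, and let $\eta\in(0,1/2)$. For some*
$$N=O\big(\eta^{-1}[n\ln(2/w_0)+\ln(1/\eta)]\big),$$
*determined by $n$, $w_0$ and $\eta$, the sum $\eta\sum_{i=1}^Ne^{-i\eta}G(i\eta/c)$ approximates $I=\int_0^\infty ce^{-ct}G(t)\,dt$ to relative error $O(\eta)$.*

**Proof.** The function $G$ is nondecreasing with values in $[0,1]$. By (5), $G(1)\ge(1-e^{-w_0})^n\ge(w_0/2)^n$. Since $c\le1$, we get $I\ge e^{-1}(w_0/2)^n$.

Let $S$ be the sum with $N=\infty$. Comparing its $i$th term with the integrals over $[(i-1)\eta/c,\,i\eta/c]$ and $[i\eta/c,\,(i+1)\eta/c]$ gives $e^{-\eta}S\le I\le e^\eta S$. The terms with $i>N$ total at most $e^{-N\eta}$. Choose $N$ so that this is at most $\eta e^{-1}(w_0/2)^n$. □

**Theorem 14.** *Both $\underline m(B|A)$ and $\overline m(B|A)$ have an FPTAS, with no restriction on the width.*

**Proof.** Each bound has at most $|\mathscr F|$ nonzero terms, all positive. It therefore suffices, for regular $U$, to approximate $\Phi(U)$ to relative error $O(\eta)$ and $\Lambda=-\ln\Gamma(U)$ to additive error $\eta$, where $\eta$ is a small constant multiple of $\varepsilon/k$. Lemma 13 handles $\Phi(U)$, because $H_U$ is an explicit product.

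Let $L=\lceil\log_2(2/w_0)\rceil$. Every feasible $y$ satisfies $w_0(e^{y_\theta}-1)\le1$, and so lies in $[0,L]^U$. We claim that
$$\Lambda=\max_{y\in[0,L]^U}\big[y(U)-nL\,\xi(y)\big],\qquad \xi(y)=\max\{0,\,f(y)/c-1\}.\tag{10}$$
The maximum is at least $\Lambda$, since $\xi$ vanishes on feasible points. Conversely, let $y\in[0,L]^U$. As $f$ is convex and $f(0)=0$, the point $y/(1+\xi(y))$ is feasible. Thus
$$\Lambda\ge\frac{y(U)}{1+\xi(y)}\ge y(U)-nL\,\xi(y),$$
which proves (10).

The function maximized in (10) is concave, can be evaluated to any precision in polynomial time, and has absolute value at most $nL(1+e^{nL}/c)$. The ellipsoid method applies. □

### 3.3. Optimality of the exponent

We now compare (9) with all bounds that can be computed in polynomial time.

**Definition 15** (*Attainable exponent*). An algorithm *attains the exponent* $\gamma\ge1$ on a class of inputs if, on each of them, it returns a rational $u\ge0$ with
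$$\tfrac12u^\gamma\le m(B|A)\le u.$$

The factor $\frac12$ allows for rounding. By Theorems 11 and 14, the exponent $1+\ln k$ is attained in polynomial time: return any $u$ between $\overline m(B|A)$ and $(1+\frac1{2k})\,\overline m(B|A)$.

For the converse, let $T_1,\dots,T_M$, $M\ge2$, be distinct nonempty sets with union $V$, and let $0<\delta<1/M$. With two new singletons $o$ and $z$, define
$$\Theta=V\cup\{o,z\},\quad A=V\cup\{o\},\quad m(\{o\})=1-M\delta,\quad m(T_j\cup\{z\})=\delta.\tag{11}$$
The width of $(A,A)$ is $\max_j|T_j|$.

**Lemma 16.** *Let $\kappa$ be the least size of a cover of $V$, and let $a\ge1$ be the number of sequences of $\kappa$ sets $T_j$ that cover $V$. For the BoE (11),*
$$a\delta^\kappa\le m(A|A)\le\min\big\{(M\delta)^\kappa,\ a\delta^\kappa+(M\delta)^{\kappa+1}\big\}.$$

**Proof.** Here $c=1-M\delta$, and (4) gives $m(A|A)=h(V)$. The rates of $\sigma$ and of the $M$ processes sum to 1. Hence the first $\ell$ arrivals precede $\sigma$ and carry a prescribed sequence of labels with probability $\delta^\ell$. This gives the lower bound. It also shows that at least $\ell$ arrivals precede $\sigma$ with probability $(M\delta)^\ell$.

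If $V\subseteq Z_\sigma$, then at least $\kappa$ arrivals precede $\sigma$. Moreover, either the first $\kappa$ of them cover $V$, or at least $\kappa+1$ arrivals precede $\sigma$. These two facts give the upper bounds. □

**Theorem 17.** *Suppose P ≠ NP. There are absolute constants $\gamma_0>1$ and $K$ such that no polynomial-time algorithm attains any of the following exponents:*

(i) *$\gamma_0$, on inputs of width at most 3;*

(ii) *$\ln k-K\ln\ln k$, on inputs of width at most $k$, for any sufficiently large fixed $k$;*

(iii) *$\max\{1,(1-\varepsilon)\ln|B|\}$, on all inputs, for any fixed $\varepsilon\in(0,1)$.*

*This holds even for $B=A$. If NP ⊄ BPP, it also holds for randomized algorithms that succeed with probability $3/4$.*

**Proof.** Use (11) with $\delta=M^{-q}$, where $q\ge3$ is a fixed integer. Lemma 16 gives
$$M^{-q\kappa}\le m(A|A)\le M^{-(q-1)\kappa}.$$
Suppose that an algorithm attaining $\gamma$ returns $u$, and put $v=-\log_Mu$. From $u\ge m(A|A)$ we get $v\le q\kappa$. From $u^\gamma\le2m(A|A)\le M^{-(q-2)\kappa}$ we get $\gamma v\ge(q-2)\kappa$. Thus
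$$\frac vq\le\kappa\le\frac{\gamma v}{q-2},\tag{12}$$
which determines $\kappa$ within the factor $\gamma q/(q-2)$.

Now take $q$ large and apply Theorem 3. For (i), choose $\gamma_0$ below the constant in Theorem 3(i). For (ii), take $K=K_0+1$. For (iii), note that $|B|=|V|+1$ and use Theorem 3(iii) with $\varepsilon/2$. The reduction is deterministic, so it applies equally to randomized algorithms. □

An FPRAS for $m(B|A)$ would attain the exponent 1. Hence none exists for width at most 3 unless NP ⊆ BPP. In these hard instances $\mathrm{Bel}(A)=1-M^{1-q}$, so the difficulty persists when the conditioning proposition is almost certain.

### 3.4. Evidence of width two

Width 1 is settled by Theorems 11 and 14, since the bounds then coincide. For width 2 we reduce the problem to counting perfect matchings. Reductions by local gadgets of this kind are classical [19,20], and are studied systematically by McQuillan [21]. We give the required construction in full.

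An *odd chain* on vertices $z_1,\dots,z_d$ consists of a new path $v_0v_1\cdots v_{2d}$ and the edges $z_iv_{2i-1}$ and $z_iv_{2i}$, $1\le i\le d$. An *even chain* is the same with $v_0$ deleted.

**Lemma 18.** *Let $R\subseteq\{z_1,\dots,z_d\}$. If $|R|$ has the parity of the chain, exactly one matching of chain edges covers precisely the path and $R$. Otherwise none does.*

**Proof.** For $0\le i<d$, let $b_i\in\{0,1\}$ indicate use of the edge $v_{2i}v_{2i+1}$, and put $b_d=0$. Necessarily $b_0=1$ in an odd chain and $b_0=0$ in an even one.

In the triangle $v_{2i-1}v_{2i}z_i$, the vertices still to be covered are $v_{2i-1}$ if $b_{i-1}=0$, $v_{2i}$ if $b_i=0$, and $z_i$ if $z_i\in R$. They can be matched exactly when their number is even, and then in one way. The condition is $b_i\equiv b_{i-1}+\mathbf 1[z_i\in R]\pmod2$. It determines every $b_i$, and it is consistent with $b_d=0$ exactly when $|R|\equiv b_0\pmod 2$. □

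**Lemma 19.** *Let $S_1,\dots,S_r$ be sets of size 1 or 2 with union $U$. Select them independently with rational probabilities $p_j\in(0,1)$, and let $F$ be the probability that the selected sets cover $U$. In polynomial time one can construct a simple graph and a positive rational whose product with the number of perfect matchings of the graph is $F$.*

**Proof.** (i) *A weighted graph.* Create a terminal $z_{\theta j}$ for each $j$ and each $\theta\in S_j$. If $|S_j|=1$, create a second, dummy terminal for $j$. Join the two terminals of $j$ by a *link* of weight $2^{|S_j|}(1-p_j)/p_j$. For each $\theta$, put an odd chain on the terminals $z_{\theta j}$. Chain edges have weight 1. Call this graph $G_0$. The weight of a matching is the product of its edge weights.

Let $W$ be the total weight of the matchings of $G_0$ that cover all path vertices. Classify them by the set $J$ of unused links, and put $n_\theta=|\{j\in J:\theta\in S_j\}|$. By Lemma 18, the chain of $\theta$ has one completion for each odd subset of its $n_\theta$ free terminals. There are $2^{n_\theta-1}$ such subsets if $n_\theta\ge1$, and none otherwise. Since $\sum_\theta n_\theta=\sum_{j\in J}|S_j|$,
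$$W=2^{-|U|}\sum_{J\text{ covering }U}\ \prod_{j\in J}2^{|S_j|}\prod_{j\notin J}\frac{2^{|S_j|}(1-p_j)}{p_j}=2^{-|U|}F\prod_j\frac{2^{|S_j|}}{p_j}.$$

(ii) *Perfect matchings.* In each matching counted by $W$, the number of uncovered terminals has the parity of the number of vertices of $G_0$. Add one more chain, of that parity, on all the terminals. By Lemma 18, each such matching extends in exactly one way to a perfect matching, and every perfect matching arises in this way. The perfect matchings therefore have total weight $W$.

(iii) *Removal of weights.* Multiply all edge weights by a common denominator. All perfect matchings have the same number of edges, so this multiplies $W$ by a known factor.

For an edge $uv$ of integer weight $\omega$, use the binary expansion of $\omega$ to build a simple acyclic digraph of size $O(1+\log\omega)$ with exactly $\omega$ paths from a source $s$ to a sink $t$. Replace each node $x$ by an edge $x^-x^+$ and each arc $(x,x')$ by an edge $x^+x'^-$. Delete $uv$ and add $us^-$ and $t^+v$.

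By parity, a perfect matching uses both or neither of these two edges. If it uses neither, acyclicity forces all the edges $x^-x^+$. If it uses both, its completions inside the gadget correspond to the $\omega$ paths. The gadget thus simulates the weight $\omega$. □

**Theorem 20.** *On inputs of width at most 2, $m(B|A)$ has an FPRAS if and only if the number of perfect matchings of a simple graph has one. Exact computation of $m(B|A)$ on these inputs is #P-hard.*

**Proof.** Suppose that perfect matchings have an FPRAS. By (3), (4) and Lemma 13, it suffices to approximate $F_U(t)$ for polynomially many regular sets $U$ and rationals $t>0$. This is the covering probability for the nonempty sets $T_j\cap U$, selected with probabilities $1-e^{-tw_j}$.

Round each probability down to a rational that is at least $1-\eta/M$ times its value. This amounts to discarding each selected set independently with probability at most $\eta/M$. It therefore changes $F_U(t)$ by a factor in $[1-\eta,1]$. Now apply Lemma 19. Taking medians of repeated runs makes all the estimates accurate simultaneously with probability at least $3/4$.

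Conversely, the existence of a perfect matching can be tested in polynomial time. So consider a graph with $M\ge2$ edges that has one. Use its edges as the sets $T_j$ in (11). Then $\kappa=|V|/2$, and $a$ is $\kappa!$ times the number of perfect matchings. With $\delta=\varepsilon M^{-\kappa-1}$ and $0<\varepsilon<1$, Lemma 16 gives
$$a\le\delta^{-\kappa}m(A|A)\le a+\varepsilon.$$
An FPRAS for $m(A|A)$ therefore gives one for $a$. The exact value of $m(A|A)$ determines $a$, and counting perfect matchings is #P-hard [20]. □

The preprint [9] gives an FPRAS for the number of perfect matchings of an arbitrary finite simple graph, and [10] gives a simplified proof. With Theorem 20, this yields an FPRAS for $m(B|A)$ at width 2. No other result here depends on [9,10].

### 3.5. Summary: accuracy attainable in polynomial time

Table 1 collects the results.

**Table 1.** Approximation of a conditional mass

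| Width at most | Attainable | Obstruction |
|---|---|---|
| 1 | FPTAS; the bounds coincide | – |
| 2 | FPRAS, using [9,10] | Exact value is #P-hard |
| 3 | Exponent $1+\ln3$ | Some exponent $\gamma_0>1$ is NP-hard |
| Large fixed $k$ | Exponent $1+\ln k$ | Exponent $\ln k-K\ln\ln k$ is NP-hard |
| Unrestricted | Exponent $1+\ln\lvert B\rvert$ | Exponent $(1-\varepsilon)\ln\lvert B\rvert$ is NP-hard |

## 4. Updating evidence

The strategy of [6] replaces $m$ by
$$m_A(B)=\alpha_Am(B)+\beta_Am(B|A),$$
where $\alpha_A,\beta_A\ge0$ and $\alpha_A+\beta_A=1$. For $B\not\subseteq A$ this equals $\alpha_Am(B)$. For nonempty $B\subseteq A$, define $\underline m_A(B)$ and $\overline m_A(B)$ by substituting the bounds of Theorem 11 for $m(B|A)$.

**Corollary 21.** *Under the assumptions of Theorem 11,*
$$\overline m_A(B)^{1+\ln k}\le\underline m_A(B)\le m_A(B)\le\overline m_A(B).$$
*For every fixed rational $\beta_A>0$, Theorem 17 also holds with $m_A(B)$ in place of $m(B|A)$.*

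**Proof.** Put $\gamma=1+\ln k$. Convexity and (9) give
$$\overline m_A(B)^\gamma\le\alpha_Am(B)^\gamma+\beta_A\overline m(B|A)^\gamma\le\underline m_A(B).$$
The other inequalities follow from (8).

In (11) we have $m(A)=0$, so $m_A(A)=\beta_Am(A|A)$. Choose an integer $\ell\ge0$ with $\beta_A\ge2^{-\ell}$. The proof of Theorem 17 then gives (12) with $v/(q+\ell)$ on the left. The ratio $(q+\ell)/(q-2)$ still tends to 1 as $q$ grows. □

## 5. Example

Consider the surveillance node of Section 1. The target is at a central site $o$, in one of $n$ sectors $\theta_1,\dots,\theta_n$ arranged in a ring, or outside the area ($z$). Let $n\ge4$ be even. Each sensor on the ring watches two adjacent sectors, and the evidence is
$$m(\{o\})=\frac12,\qquad m(\{\theta_i,\theta_{i+1},z\})=\frac1{2n},$$
with indices taken modulo $n$. The node learns $A=\Theta-\{z\}$. The $n+1$ focal elements then give rise to at least $2^{n/2}$ conditional focal elements. We ask for $m(A|A)$, the mass left on complete ignorance within the area.

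Here $k=2$, $c=1/2$, and $m(A|A)=h(U)$ for $U=\{\theta_1,\dots,\theta_n\}$. The constraint $f(y)\le c$ says that the average of $\exp(y_{\theta_i}+y_{\theta_{i+1}})$ is at most 2. By convexity, the constant vector $y_\theta=\frac12\ln2$ is optimal. Since $d_\theta=1/n$ on $U$, the substitution $x=e^{-t/n}$ turns $\Phi(U)$ into a beta integral. We obtain
$$\Gamma(U)=2^{-n/2},\qquad\Phi(U)=\binom n{n/2}^{-1},$$
and therefore
$$2^{-(n/2)\ln2}\binom n{n/2}^{-1}\le m(A|A)\le\binom n{n/2}^{-1}.$$

**Table 2.** Bounds on $m(A|A)$, rounded outward

| $n$ | Bounds (2) | Theorem 11 |
|---|---|---|
| 4 | $[0,1]$ | $[0.063,\ 0.167]$ |
| 100 | $[0,1]$ | $[3.6\times10^{-40},\ 1.0\times10^{-29}]$ |

For $n=4$, inclusion–exclusion gives the exact value $5/42\approx0.119$. For $n=100$, direct simulation of $Z_\sigma$ would need more than $10^{29}$ trials on average to observe the event once.

## 6. Conclusion and future research directions

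A conditional mass is a weighted sum of covering probabilities. Each of these is bounded above by the value of a convex program and by a one-dimensional integral, and the same two quantities also bound it below. The resulting bounds sharpen those of [6] and make the support criterion of [7] quantitative. Unless P = NP, their exponent $1+\ln k$ has the best possible leading term among polynomial-time bounds.

Two questions remain open here. The first is the best attainable exponent for each fixed $k\ge3$; for large $k$, the gap left by Theorems 11 and 17 is $O(\ln\ln k)$. The second concerns successive conditioning on different propositions. The intermediate BoE may then be too large to list, and it would be useful to have comparable bounds in terms of the original evidence.
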